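# One Spare Dimension Suffices: The Variational Gap of SIGReg World Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the embeddings of a Joint-Embedding Predictive Architecture (JEPA) are exactly isotropic Gaussian, its prediction loss defines a variational free energy, an upper bound on expected surprise. We determine how tight this bound can be made. We consider $n$-dimensional worlds driven by small, locally Gaussian noise, allowing nonlinear dynamics, non-Gaussian state distributions and state-dependent noise covariance. For every latent width $d>n$ (and $d\ge3$), the smallest achievable variational gap lies asymptotically between $\mathcal M_d$ and $\mathcal M_d+\ell_{d-n}$. Here $\mathcal M_d$ is an explicit one-dimensional transport cost between the world's surprise and the squared latent norm, and $\ell_k$ is the space-filling loss of lattice quantisation in dimension $k$. One spare dimension therefore fixes the gap to within $\ell_1<0.18$ nats. For log-concave worlds with constant noise covariance the whole gap is then below $2.2$ nats, whatever $n$ is. The spare dimension is necessary: in a linear-Gaussian world with two time scales, every width $d\le n$ loses a number of nats proportional to $n$. Excess width also has a price, since in every world of the class the gap grows as $\frac12\ln d+O(1)$. The results concern global optima over measurable encoders in the small-noise limit. Complete proofs are in Appendix A.

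## 1 Introduction

A JEPA world model encodes each observation and predicts the next embedding under a squared loss. The SIGReg regulariser prevents collapse by driving the embeddings to an isotropic Gaussian (Balestriero and LeCun, 2025; Maes et al., 2026). Arnez and Gomez-Villa (2026) showed that, when this enforcement succeeds, the objective can be read as an Active Inference free energy.

**The problem: a valid bound may be loose.** Minimising free energy is a way of minimising surprise only if the two can be brought close together. For a JEPA this looks unlikely. Its latent marginal is fixed, and its transition model has one noise variance for all states and all directions. A typical world has non-Gaussian states, several time scales, and noise that varies from place to place. One would expect each degree of freedom to add a fixed amount to the gap. At the same time, deployed models are over-complete, and Arnez and Gomez-Villa single out that regime as poorly understood.

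**Contributions.** We show that over-completeness removes the expected loss.

*(1) A formula for the optimal gap (Theorem 1).* For $d>n$, the dynamics and the noise geometry affect the gap only through the distribution of one scalar, the surprise, up to an error $\ell_{d-n}$. At $d=n+1$ the error is about a quarter of a bit.

*(2) The role of width (Theorems 2 and 3).* The gap can be proportional to $n$ at every width $d\le n$ and bounded at $d=n+1$. At large width it is $\frac12\ln d+O(1)$, with absolute constants.

**What tightness provides.** The free-energy reading assumes isotropic Gaussian prediction errors. At an over-complete optimum this assumption becomes a conclusion, up to a Kullback–Leibler error bounded by the gap. Such an optimum also keeps almost all of the predictive information, and its squared embedding norm tracks surprise (Corollary 2).

**A caveat.** These are statements about the optimum of the objective. The encoders we construct are finely folded, and we do not show that gradient descent finds them.

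**Organisation.** Section 2 discusses earlier work and Section 3 sets up the free energy. Section 4 states the results, Section 5 gives their limits, and Appendix A contains the proofs.

## 2 Related Work

**JEPAs and free energy.** Arnez and Gomez-Villa (2026) study the error in the entropy term of the free energy, which vanishes under exact Gaussianity. The gap studied here is what remains afterwards. Levy et al. (2026) relate prediction loss to predictive information, with equality under an assumption of Gaussian errors. Balestriero et al. (2025) extract the data density from the encoder's Jacobian; Corollary 2 concerns its norm.

**Identifiability and over-completeness.** Klindt et al. (2026) solve the isotropic Ornstein–Uhlenbeck world at $d=n$, where the optimal encoder is a rotation. For that world and $d>n$, Senge (2026, §10.37.6) reports a cost of exact normality of order $(1-\rho)^{n/d}$, with $\rho$ the view correlation, and notes that exactly normal encoders cannot have locally bounded slope. An order of magnitude for the loss leaves the free energy undetermined by an additive constant that may depend on $n$, $d$ and the world. Theorem 1 determines the prediction loss within a factor $e^{2\ell_{d-n}/d}$, for a general class of worlds.

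**Gaussian bounds on information.** Lower bounds on mutual information obtained by Gaussianising a marginal appear in Bowsher and Voliotis (2014) and Painsky and Tishby (2017). The latter ask how much dependence can be moved into second moments. We answer a version of that question with a nonlinear predictor and small noise.

**Folding and quantisation.** The upper bound draws on the flexibility of isometric embeddings in positive codimension (Nash, 1954; Kuiper, 1955), on multiple folding (Schlenk, 2005) and on origami maps (Dacorogna et al., 2008). Space-filling sheets are familiar from Shannon–Kotel'nikov mappings (Floor and Ramstad, 2009). The constants $\ell_k$ come from high-resolution quantisation (Gish and Pierce, 1968; Zador, 1982). The lower bound $\frac12\ln d$ parallels the redundancy of lossy source coding (Zhang et al., 1997). Its proof uses a weak-type inequality in the spirit of Eldan and Lee (2018).

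## 3 Background

**Notation.** The state is $X$, the action $A$, the context $C=(X,A)$ and the next state $X'$. The gap defined below does not depend on state coordinates, so we choose coordinates in which $X$ and $X'$ are uniform on $Q^n=[0,1]^n$. Write $p(x'\mid c)$ for the transition density and
$$i(c)=\int p(x'\mid c)\ln p(x'\mid c)\,dx',\qquad I=\mathbb E\,i(C)=I(X';C).$$
The symbol $\gamma$ denotes the standard Gaussian law on $\mathbb R^d$ and its density.

A *SIGReg model* of width $d$ is a pair of measurable maps $(f,P)$ with $f(X)\sim\gamma$. We put $Z=f(X)$ and $Z'=f(X')$. Its loss per coordinate is
$$D(f,P)=\tfrac1d\,\mathbb E|Z'-P(Z,A)|^2 .$$

**Fact 1 (free energy).** Let $\varphi_{\sigma^2}$ be the density of $\mathcal N(0,\sigma^2I_d)$. Since $f$ carries the uniform law to $\gamma$,
$$q(x'\mid x,a)=\frac{\varphi_{\sigma^2}\big(f(x')-P(f(x),a)\big)}{\gamma(f(x'))}$$
is a probability density in $x'$. Its expected surprise is
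$$F=-\mathbb E\ln q(X'\mid C)=\frac{dD}{2\sigma^2}+\frac d2(\ln\sigma^2-1).$$
This is the expected SIGReg free energy of Arnez and Gomez-Villa (2026) in the limit of vanishing encoder noise. The best variance is $\sigma^2=D$, which gives $F=\frac d2\ln D$. The true transition law has expected surprise $-I$. Hence the *variational gap* is
$$\Delta(f,P)=I+\tfrac d2\ln D(f,P)=\mathbb E\,D_{\rm KL}\big[p(\cdot\mid C)\,\|\,q(\cdot\mid C)\big]\ge0. \tag{1}$$
We write $D_d$ and $\Delta_d$ for the infima over SIGReg models of width $d$.

**Fact 2 (space-filling loss).** For a lattice of covolume one in $\mathbb R^k$ with Voronoi cell $V$, let $G=\frac1k\int_V|y|^2dy$. Let $G_k$ be the infimum over lattices and put $\ell_k=\frac k2\ln(2\pi eG_k)$. Then
$$\ell_1=\tfrac12\ln\tfrac{\pi e}{6}<0.177,\qquad \ell_k\le\tfrac12\ln(\pi k)+O(1/k).$$
The second estimate is due to Ordentlich (2025); we recall the argument. For a centred ball $B$ of volume $v$, we have $|V\cap B|=\int_B dy/\#\{\lambda:y+\lambda\in B\}$, where $\lambda$ ranges over the lattice. By Siegel's mean value theorem and Jensen's inequality, its average over random lattices is at least $v/(1+v)$. Thus $kG_k\le\int_0^\infty 2r\,dr/(1+\omega_kr^k)$ for $k\ge3$, with $\omega_k$ the volume of the unit ball. Evaluating the integral and applying Stirling's formula gives the estimate.

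**Fact 3 (continuity in measure).** Let $U_\varepsilon,U'_\varepsilon$ each be uniform on a cube, with $U_\varepsilon-U'_\varepsilon\to0$ in probability. By Lusin's theorem, $h(U_\varepsilon)-h(U'_\varepsilon)\to0$ in probability for every measurable $h$. If $h$ is differentiable almost everywhere, Egorov's theorem gives
$$h(U'_\varepsilon)-h(U_\varepsilon)=\nabla h(U_\varepsilon)(U'_\varepsilon-U_\varepsilon)+o_P(1)\,|U'_\varepsilon-U_\varepsilon|.$$

## 4 Method: The Optimal Variational Gap

### 4.1 Diffusive worlds and the surprise mismatch

Consider a family of worlds indexed by a noise level $\varepsilon\to0$. Let $X''$ be a second draw of the next state, independent of $X'$ given $C$. Put
$$\xi=(X'-X'')/\varepsilon,\qquad \Sigma_\varepsilon(C)=\varepsilon^{-2}\operatorname{Cov}(X'\mid C).$$

> **Definition 1 (Diffusive world).** The family is *diffusive* if there is a measurable field $\Sigma$ of positive definite matrices on $Q^n$, with integrable *surprise* $S=-\frac12\ln\det\Sigma$, such that:
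>
> (W1) $\sup_\varepsilon\mathbb E|\xi|^r<\infty$ for every $r$;
>
> (W2) $\Sigma_\varepsilon(C)-\Sigma(X')\to0$ in probability;
>
> (W3) $i(C)+\frac n2\ln(2\pi e\varepsilon^2)-S(X')\to0$ in $L^1$.

Condition (W3) says that the noise asymptotically has the entropy of a Gaussian. By (W1) and Fatou's lemma, $\Sigma(X')$ has all moments, and the convergence in (W2) holds in every $L^r$.

For an example, sample at lag $\varepsilon^2$ a stationary, uniformly elliptic diffusion $dX=b(X)\,dt+B(X)\,dW$ on $\mathbb R^n$, whose coefficients are smooth and bounded together with their derivatives. Suppose its stationary density $p$ has finite entropy and is carried to the uniform law by a Lipschitz $C^1$ diffeomorphism. A product of bounded, continuous, positive densities has such a diffeomorphism. The rescaled transition densities converge to Gaussians under a common Gaussian majorant (Friedman, 1964). Together with Fact 3 this gives (W1)–(W3), and in the original coordinates
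$$S=-\ln p-\tfrac12\ln\det BB^\top .$$
Ornstein–Uhlenbeck processes qualify by direct computation. Reversibility is not needed, and each step may be preceded by any action-dependent map that preserves the stationary law.

> **Definition 2 (Surprise mismatch).** For a coupling $\kappa$ of $S=S(X')$ with a $\chi^2_d$ variable $|Z|^2$, let
> $$\Psi_d(\kappa)=\frac d2\ln\mathbb E_\kappa\exp\frac{(|Z|^2-d)-2(S-\mathbb ES)}{d},\qquad \mathcal M_d=\min_\kappa\Psi_d(\kappa).$$

By the rearrangement inequality, the minimum is attained by matching quantiles. By Jensen's inequality, $\mathcal M_d\ge0$.

### 4.2 The tightness theorem

> **Theorem 1 (Optimal gap).** In every diffusive world and for every $d\ge\max(n+1,3)$,
> $$\mathcal M_d\ \le\ \liminf_{\varepsilon\to0}\Delta_d\ \le\ \limsup_{\varepsilon\to0}\Delta_d\ \le\ \mathcal M_d+\ell_{d-n}.$$

*Proof sketch.* The lower bound is the data-processing inequality applied to each context separately. For the upper bound, we fold the state space into closely spaced sheets that fill the latent space. We then pleat each sheet until the noise is isotropic along it, and arrange neighbouring sheets on a lattice. Curvature and anisotropy are absorbed by the pleats. Two costs survive. The normal directions are quantised, which costs $\ell_{d-n}$. The local error variance is proportional to $e^{(|z|^2-2S)/d}$, and its variation costs $\mathcal M_d$. The full proof is in Appendices A.1–A.4. ∎

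> **Corollary 1 (Dimension-free tightness).** For $d\ge\max(n+1,3)$,
> $$\mathcal M_d<1+\tfrac d2\ln\mathbb E\,e^{-2(S-\mathbb ES)/d}.$$
> Suppose that, in some coordinates, $S=-\ln p+\text{const}$ with $p$ the state density. If $p$ is log-concave then $\mathcal M_d<2$, and so $\limsup\Delta_{n+1}<2.2$ for every $n\ge2$. If $p$ is Gaussian then $\mathcal M_d<(d-n)/d$.

*Proof.* Put $\zeta_d=\frac d2\ln\mathbb Ee^{(\chi^2_d-d)/d}=\sum_{j\ge2}(2/d)^{j-2}/j$. Then $\zeta_d\le\zeta_3<1$, and the independent coupling gives the first bound.

For log-concave $p$ on $\mathbb R^n$ and $t>0$, Fradelizi et al. (2016) prove
$$\ln\mathbb Ee^{-t(S-\mathbb ES)}\le n\big(t-\ln(1+t)\big)\le nt^2/2 .$$
Taking $t=2/d$ gives $\mathcal M_d<1+n/d$.

For Gaussian $p$, the variable $2S$ is $\chi^2_n$ up to a constant. Obtain $|Z|^2$ by adding an independent $\chi^2_{d-n}$ to this $\chi^2_n$ variable. This coupling has $\Psi_d=\zeta_d(d-n)/d$. ∎

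> **Corollary 2 (Properties of optimal models).** In the setting of Theorem 1, let $(f,P)$ depend on $\varepsilon$ and satisfy $\Delta(f,P)\le\Delta_d+o(1)$.
>
> (i) The lost information and the miscalibration of the predictor satisfy
> $$\big[I-I(Z';Z,A)\big]+\mathbb E\,D_{\rm KL}\big[\mathrm{Law}(Z'\mid Z,A)\,\big\|\,\mathcal N(P(Z,A),DI_d)\big]\le\mathcal M_d+\ell_{d-n}+o(1).$$
> Both terms are nonnegative.
>
> (ii) Every limit law $\kappa$ of $(S(X'),|Z'|^2)$ has $\Psi_d(\kappa)\le\mathcal M_d+\ell_{d-n}$. In the Gaussian case of Corollary 1, with $d=n+1$ and $n$ large, the two variables have correlation at least $0.82$ under $\kappa$.

*Proof.* The divergence in (i) equals $\frac d2\ln(2\pi eD)-h(Z'\mid Z,A)$. So the left side is exactly $\Delta(f,P)$.

The first claim of (ii) follows from Lemma A.1. For the second, let $T$ be the exponent in Definition 2. Then $\mathbb ET=0$ and $\mathbb E|T|^3=O(d^{-3/2})$. Since $e^T\ge1+T+T^2/2-|T|^3/6$, we get $d\,\mathbb ET^2\le4\ell_1+o(1)$ as $n\to\infty$. On the other hand, $d\,\mathbb ET^2=4(1-\mathrm{corr})+o(1)$. ∎

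### 4.3 The role of width

> **Theorem 2 (The spare dimension is necessary).** Let $n$ be even and $X\sim\mathcal N(0,I_n)$. Let $X'_j=\rho_jX_j+(1-\rho_j^2)^{1/2}\eta_j$ with independent standard Gaussian $\eta_j$, where $\rho_j=e^{-\varepsilon^2}$ for $j\le n/2$ and $\rho_j=e^{-2\varepsilon^2}$ otherwise. As $\varepsilon\to0$,
> $$\Delta_d\to\infty\quad(d<n),\qquad \Delta_n\to\frac n4\ln\frac98,\qquad \limsup\Delta_{n+1}<0.177+\frac1{n+1}.$$

*Proof.* Let $\mathcal Th=\mathbb E[h(X')\mid X]$. Hermite polynomials diagonalise $\mathcal T$. On mean-zero functions it has the eigenvalue $e^{-\varepsilon^2}$ with multiplicity $n/2$, and all other eigenvalues lie in $[0,e^{-2\varepsilon^2}]$.

The coordinates of $f$ are orthonormal with mean zero, and $dD\ge\sum_j(1-\|\mathcal Tf_j\|^2)$. Hence $D_d\ge(2+o(1))\varepsilon^2$. By Ky Fan's principle, $D_n\ge1-\frac12(e^{-2\varepsilon^2}+e^{-4\varepsilon^2})\sim3\varepsilon^2$, with equality for the identity encoder.

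Since $I=-\frac n4\ln(8\varepsilon^4)+o(1)$, the first two claims follow from (1). The third follows from Theorem 1 and Corollary 1. ∎

> **Theorem 3 (The price of excess width).** In every diffusive world and for every $d>n$,
> $$\liminf_{\varepsilon\to0}\Delta_d\ \ge\ \Big(\frac12-\frac{5n}d\Big)\ln d-4 .$$

*Proof sketch.* If the gap is small, the predictions compatible with one next state usually lie in a ball whose squared radius is half the mean squared error. A Gaussian mixture, localised to such balls, can place only $O(d^{-1/2})$ of its mass near any one density level. The Gaussian target is locally constant, so this costs $\frac12\ln d$. The full proof is in Appendix A.5. ∎

The term $\frac d2\ln\mathbb Ee^{-2(S-\mathbb ES)/d}$ in Corollary 1 decreases to zero as $d\to\infty$. Theorems 1 and 3 therefore show that the lower and upper limits of $\Delta_d$ both equal
$$\tfrac12\ln d+O(1)$$
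for all large $d$, with an absolute $O(1)$. In the log-concave case this holds as soon as $d\ge\max(n\ln n,\,n+1,\,3)$.

### 4.4 Testable predictions

The following predictions apply to models trained close to the optimum at small noise.

| ID | Prediction | Source |
|---|---|---|
| TP1 | For $d>n$ the loss scales as $\varepsilon^{2n/d}$, with a prefactor known within a factor $e^{2\ell_{d-n}/d}$ | Theorem 1 |
| TP2 | In the two-speed world with $n$ large, $\frac d2\ln D$ falls sharply at $d=n+1$ and eventually rises like $\frac12\ln d$ | Theorems 2, 3 |
| TP3 | In large Gaussian worlds at $d=n+1$, the squared embedding norm is strongly correlated with surprise | Corollary 2 |

## 5 Conclusion and Future Work

An isotropic Gaussian marginal and an isotropic Gaussian predictor lose very little once the latent space has a spare dimension. For diffusive worlds, the optimal SIGReg free energy exceeds the true expected surprise by an explicit mismatch term plus less than $0.18$ nats. This supplies the tightness that the free-energy reading of JEPA training needs, and gives a normative reason for over-complete embeddings.

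### 5.1 Limitations and scoped open problems

**Order of limits.** The noise tends to zero with $n$ and $d$ fixed, and we prove no rate. Enforcement is exact, and encoders and predictors are arbitrary measurable maps. The effect of a fixed Lipschitz budget is open.

**The class of worlds.** Condition (W1) requires a global chart in which the noise stays small, so it excludes angles that wrap around. Condition (W2) requires the noise covariance to be determined by the next state.

**The remaining constant.** We do not know whether $\Delta_{n+1}$ converges to $\mathcal M_{n+1}+\ell_1$. Nor do we know whether the growth $\frac12\ln(d-n)$ is necessary when $d$ is close to $n$.

## References

- F. Arnez and A. Gomez-Villa. The SIGReg objective as variational free energy: a theoretical active-inference account of JEPA world models. arXiv:2607.13612, 2026.
- R. Balestriero, N. Ballas, M. Rabbat and Y. LeCun. Gaussian embeddings: how JEPAs secretly learn your data density. arXiv preprint, 2025.
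- R. Balestriero and Y. LeCun. LeJEPA: provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.
- C. Bowsher and M. Voliotis. Mutual information and conditional mean prediction error. arXiv:1407.7165, 2014.
- Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE* 16, 2003.
- B. Dacorogna, P. Marcellini and E. Paolini. Lipschitz-continuous local isometric immersions: rigid maps and origami. *J. Math. Pures Appl.* 90, 2008.
- R. Eldan and J. R. Lee. Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.* 167, 2018.
- P. A. Floor and T. A. Ramstad. Shannon–Kotel'nikov mappings for analog point-to-point communications. arXiv:0904.1538, 2009.
- M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.
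- A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.
- H. Gish and J. Pierce. Asymptotically efficient quantizing. *IEEE Trans. Inf. Theory* 14, 1968.
- J. Griepentrog, W. Höppner, H.-C. Kaiser and J. Rehberg. A bi-Lipschitz continuous, volume preserving map from the unit ball onto a cube. *Note Mat.* 28, 2008.
- D. Klindt, Y. LeCun and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- N. Kuiper. On $C^1$-isometric imbeddings. *Indag. Math.* 17, 1955.
- M. Levy, A. Lidayan and Y. Goldberg. Predictive closure: a set-level characterization of JEPA's feature selection. arXiv:2610.27364, 2026.
- L. Maes, Q. Le Lidec, D. Scieur, Y. LeCun and R. Balestriero. LeWorldModel: stable end-to-end joint-embedding predictive architecture from pixels. arXiv:2603.19312, 2026.
- J. Nash. $C^1$ isometric imbeddings. *Ann. Math.* 60, 1954.
- O. Ordentlich. The Voronoi spherical CDF for lattices and linear codes: new bounds for quantization and coding. arXiv preprint, 2025.
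- A. Painsky and N. Tishby. Gaussian lower bound for the information bottleneck limit. arXiv:1711.02421, 2017.
- F. Schlenk. *Embedding Problems in Symplectic Geometry*. De Gruyter, 2005.
- M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno* 412, 1960.
- S. Senge. LAIF: autoresearch for the rest of us. arXiv:2612.01141, 2026.
- P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inf. Theory* 28, 1982.
- Z. Zhang, E.-H. Yang and V. Wei. The redundancy of source coding with a fidelity criterion, I. *IEEE Trans. Inf. Theory* 43, 1997.

## Appendix A: Full Proof Development

Throughout, $k=d-n$ and $\delta=\varepsilon^{n/d}$. Taking expectations in (W3) gives
$$I=\mathbb ES-\tfrac n2\ln(2\pi e\varepsilon^2)+o(1). \tag{2}$$

### A.1 The lower bound in Theorem 1

> **Lemma A.1.** Take a sequence $\varepsilon\to0$ and SIGReg models with bounded gaps, such that $(S(X'),|Z'|^2)$ converges in law to $\kappa$. Then $\liminf\Delta(f,P)\ge\Psi_d(\kappa)$.

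*Proof.* Let $m(c)=\mathbb E[Z'\mid c]$ and $v(c)=\frac1d\mathbb E[|Z'-m(c)|^2\mid c]$. Data processing and the Gaussian maximum-entropy bound give
$$i(c)\ \ge\ D_{\rm KL}[\mathrm{Law}(Z'\mid c)\,\|\,\gamma]\ \ge\ -\tfrac d2\ln v(c)-\tfrac d2+\tfrac12|m(c)|^2 .$$
Solve for $v(c)$ and use $D\ge\mathbb Ev(C)$. This yields
$$e^{2\Delta(f,P)/d}\ \ge\ \mathbb E\exp\frac{|m(C)|^2-d-2(i(C)-I)}d .$$
The gaps are bounded and $I\to\infty$, so $D\to0$ and $m(C)-Z'\to0$ in $L^2$. By (W3) and (2), $i(C)-I$ differs from $S(X')-\mathbb ES$ by $o_P(1)$. Fatou's lemma completes the proof. ∎

The two marginals are fixed, so every sequence of models has a subsequence along which the joint law converges. The lower bound follows.

For the upper bound, fix a lattice of covolume one in $\mathbb R^k$, with $V$ and $G$ as in Fact 2. We shall prove
$$\limsup_{\varepsilon\to0}\frac{D_d}{\delta^2}\le2\pi G^{k/d}\,\Omega,\qquad \Omega=\min_\kappa\mathbb E_\kappa e^{(|Z|^2-2S)/d}. \tag{3}$$
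By (1) and (2), this says $\limsup\Delta_d\le\mathcal M_d+\frac k2\ln(2\pi eG)$. Taking the infimum over lattices then proves Theorem 1.

### A.2 Stage 1: Randomised encoders suffice

> **Lemma A.2.** Let $\omega',\omega''$ be identically distributed seeds, independent of each other and of the world. Suppose $Z'=\Phi(X',\omega')$ has law $\gamma$, and put $Z''=\Phi(X'',\omega'')$. Then $dD_d\le\frac12\mathbb E|Z'-Z''|^2$.

*Proof.* Let $m(C)=\mathbb E[Z'\mid C]$ and $\mu(X')=\mathbb E[m(C)\mid X']$. Then
$$\tfrac12\mathbb E|Z'-Z''|^2=\mathbb E|Z'-m|^2=d-2\,\mathbb E\langle Z',\mu(X')\rangle+\mathbb E|m|^2 .$$
The second equality also holds with $Z'$ replaced by $f(X')$, for any $f$ with $f(X')\sim\gamma$.

Partition $Q^n$ into countably many sets $A_i$ on which $\mu$ varies by at most $\eta$. Partition $\mathbb R^d$ into sets $B_j$ of diameter at most $\eta$. Split $A_i$ into parts $A_{ij}$ and $B_j$ into parts $B_{ij}$, with
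$$|A_{ij}|=\gamma(B_{ij})=\mathbb P(X'\in A_i,\ Z'\in B_j).$$
Atomless standard measure spaces of equal mass are isomorphic. Choose an isomorphism $A_{ij}\to B_{ij}$ for each pair, and let $f$ be their union.

Then $f$ is invertible off null sets, $f(X')\sim\gamma$, and $\mathbb E\langle f(X'),\mu\rangle=\mathbb E\langle Z',\mu\rangle+O(\eta)$. Set $P(z,a)=m(f^{-1}(z),a)$ and let $\eta\to0$. ∎

### A.3 Stage 2: The global fold

Divide $Q^n$ into cubes of side $N^{-k}$. The *core* of such a cube is the set of its points for which every $N^kx_i$ is at distance more than $1/N$ from the integers. The cores fill a fraction $1-O(1/N)$ of $Q^n$.

> **Lemma A.3 (Folding).** For $N\ge3$ there is a measure-preserving map $F_N:Q^n\times Q^k\to Q^d$ with the following properties.
>
> (a) $|F_N(x,w)-F_N(\bar x,\bar w)|\le K(N^k|x-\bar x|+N^{-n}|w-\bar w|)$, where $K$ depends only on $d$.
>
> (b) Over each core, $F_N(x,w)=\mathrm{const}+\Theta\,(N^kx,N^{-n}w)$, where $\Theta$ is a diagonal sign matrix depending on the core.
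>
> (c) Over each core, coordinate $n+1$ of $F_N(x,w)$ is within $1/N$ of $x_1$.

*Proof.* We first define a *turn* of the unit square. It sends $(\frac23,\frac23)$ to $(\frac23,\frac13)$, and it sends the boundary points
$$(0,0),\ (\tfrac12,0),\ (1,0),\ (1,1),\ (0,1)\quad\text{to}\quad(0,0),\ (1,0),\ (1,1),\ (\tfrac12,1),\ (0,1).$$
It is affine on the five triangles that consecutive boundary points span with the interior point. Corresponding triangles have equal areas: four have area $\frac16$ and one has area $\frac13$. So the turn preserves area, fixes the left side pointwise, and maps the right side into the top side.

Next we *fold* $[0,Na]\times[0,h]$ onto $[0,a]\times[0,Nh]$, where $a\ge2h$. Send the piece $[ja,(j+1)a]\times[0,h]$ to the layer $[0,a]\times[jh,(j+1)h]$, by a translation for even $j$ and a half-turn for odd $j$.

The edge shared by two consecutive pieces now has two images. They are mirror images in the line separating the two layers. In the two adjacent $h\times h$ squares, apply mirror-image copies of the turn that fix the inner vertical sides and carry the outer vertical sides into that line. The two images then coincide. The resulting map is continuous, preserves area, and has an absolute Lipschitz constant.

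Finally, map $(x,w)$ to $(N^kx,N^{-n}w)$. For $i=n,\dots,1$, and within each $i$ for $j=1,\dots,k$, fold coordinate $i$ into coordinate $n+j$. At each step $a\ge1$ is an integer and $h\le1/N$. The final box is $Q^d$, and (a) follows.

A point over a core never enters a turn, which gives (b). The fold of coordinate $1$ into coordinate $n+1$ is the first to involve the former and the last to involve the latter, which gives (c). ∎

> **Lemma A.4 (Gaussian chart).** For $d\ge3$ there are a map $\Gamma:Q^d\to\mathbb R^d$ and a function $g\in L^{5/2}(Q^d)$ with the following properties. The map $\Gamma$ carries the uniform law to $\gamma$. It is differentiable almost everywhere, with $|\det\nabla\Gamma|=1/\gamma(\Gamma)$ and $|\nabla\Gamma|\le g$. Off a null set of points,
> $$|\Gamma(u)-\Gamma(\bar u)|\le|u-\bar u|\,\big(g(u)+g(\bar u)\big). \tag{4}$$

*Proof.* A ball and a cube are related by a bi-Lipschitz bijection with constant Jacobian (Griepentrog et al., 2008). Let $\beta$ be such a map from the half-cube $\{u_1\le\frac12\}$ to the unit ball. Extend it to the other half by reflection.

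For $s\in(0,1]$, define $r_\pm(s)$ by
$$\gamma\{|z|\le r_-(s)\}=\gamma\{|z|>r_+(s)\}=s^d/2 .$$
Set $\Gamma=r_\pm(|\beta|)\,\beta/|\beta|$, using one sign on each half. The definitions agree on $\{u_1=\frac12\}$, where $|\beta|=1$. The map pushes the uniform law to $\gamma$. It is injective off a null set and locally Lipschitz off one point, so the area formula gives its Jacobian.

The functions $r_-'$ and $r_-(s)/s$ are bounded. The hazard rate of the $\chi_d$ law is increasing, so $|r_+'(s)|\le K/s$. Also $r_+(s)\le K\sqrt{\ln(e/s)}$. Hence (4) and the gradient bound hold on each half, with
$$g=K'|\beta|^{-1}\sqrt{\ln(e/|\beta|)} .$$
For points in different halves, pass through the point where the segment between them meets $\{u_1=\frac12\}$; there $g$ is minimal. Finally, $g\in L^{5/2}$ because $d>5/2$. ∎

> **Lemma A.5 (Matching norm to surprise).** Let $\eta>0$. After a smooth volume-preserving change of state coordinates, $\Gamma$ can be chosen as in Lemma A.4 with the following further property. Whenever $U$ is uniform on $Q^d$ and $U_{n+1}-X'_1\to0$ in probability,
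> $$\limsup\mathbb E\,e^{(|\Gamma(U)|^2-2S(X'))/d}\le\Omega+\eta .$$

*Proof.* A smooth volume-preserving change of coordinates preserves (W1)–(W3), by Taylor's formula, and leaves the law of $S$ unchanged. We use the theorem of Brenier and Gangbo (2003): in dimension at least two, every measure-preserving map of a cube is an $L^2$ limit of smooth volume-preserving diffeomorphisms of the closed cube.

If $n=1$, put $S_1=S$. If $n\ge2$, let $S_1$ be the quantile function of $S$. Use $x_2$ as a random seed to sample a state conditionally on $S=S_1(x_1)$. This defines a measure-preserving map $\theta$ of $Q^n$ with $S(\theta(x))=S_1(x_1)$. Approximate $\theta$ by a diffeomorphism and use it to change coordinates. By Fact 3, $S(x)$ is then as close in measure to $S_1(x_1)$ as we wish.

In the same way, using $u_1$ as the seed, there is a measure-preserving map $\psi$ of $Q^d$ such that $(S_1(u_{n+1}),|\Gamma(\psi(u))|^2)$ has the optimal joint law. Approximate $\psi$ by a diffeomorphism and compose $\Gamma$ with it. The properties in Lemma A.4 persist.

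All limit laws of $(S(X'),|\Gamma(U)|^2)$ now lie in any prescribed weak neighbourhood of the optimal coupling. Moreover $e^{|Z|^2/d}\in L^{5/4}$, and $e^{-2S/d}=(\det\Sigma)^{1/d}$ has all moments. The expectation is therefore a weakly continuous function of the coupling. ∎

### A.4 Stage 3: Pleating, and the upper bound in Theorem 1

> **Lemma A.6 (Cells).** Let $V'$ be a linear image of $V$ with volume one. As $\nu\to\infty$, the cube $Q^k$ can be partitioned into $\nu$ cells of equal volume and diameter $O(\nu^{-1/k})$. All but $o(\nu)$ of them are translates of $\nu^{-1/k}V'$; we call these *regular*.

*Proof.* For $k=1$, use intervals. For $k\ge2$, put $r=\nu^{-1/k}$. Keep those lattice translates of $rV'$ that lie in $Q^k$ at distance more than $r$ from its boundary. The remainder contains the $r$-collar of the boundary and lies in an $O(r)$-collar. Its volume is an integer multiple of $r^k$.

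Assign each remaining point to the nearest point of a maximal $r$-separated subset of $\partial Q^k$. The resulting pieces have diameter $O(r)$ and volume at least $cr^k$.

The boundary is connected, and the cube of a connected graph has a Hamiltonian path (Sekanina, 1960). So the pieces can be ordered with consecutive ones $O(r)$ apart. Run through them in this order, cutting off portions of volume $r^k$. Each portion meets $O(1)$ consecutive pieces, and so has diameter $O(r)$. ∎

A *type* $\tau$ consists of a basis $e_1,\dots,e_n$ of $\mathbb R^n$, numbers $t_i>0$, an $n\times k$ matrix $L$, and a $k\times k$ matrix $B$ with $|\det B|\prod_it_i=1$. For $s\in\{\pm1\}^n$, define $T_s$ by $T_se_i=s_it_ie_i$. Let $Y$ be uniform on $V$. For a $d\times d$ matrix $J=(J_1\mid J_2)$, split after column $n$, put
$$c_\tau(\Sigma,J)=\max_s\operatorname{tr}\big(J_1T_s\Sigma T_s^\top J_1^\top\big)+\mathbb E|(J_1L+J_2B)Y|^2 .$$

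> **Lemma A.7 (Optimal type).** For positive definite $\Sigma$ and invertible $J$, some type satisfies
> $$c_\tau(\Sigma,J)=c^*(\Sigma,J):=d\,\big(G^k\det\Sigma\,(\det J)^2\big)^{1/d}.$$

*Proof.* Put $\sigma^2=c^*/d$. Let $v_i$ be orthonormal eigenvectors of $\Sigma^{1/2}J_1^\top J_1\Sigma^{1/2}$, and take $e_i=\Sigma^{1/2}v_i$. Then $\Sigma=\sum_ie_ie_i^\top$, and the vectors $J_1e_i$ are orthogonal. Take $t_i=\sigma/|J_1e_i|$.

Since $J$ is invertible, we can choose $L,B$ so that $J_1L+J_2B$ is $\sigma G^{-1/2}$ times an isometry onto the orthogonal complement of the range of $J_1$. The cost is then $n\sigma^2+k\sigma^2=c^*$.

It remains to check the determinant condition. The vectors $t_iJ_1e_i$ and the columns of $J_1L+J_2B$ are orthogonal. Computing their determinant in two ways gives
$$|\det J|\,|\det B|\,\sqrt{\det\Sigma}\;\prod_it_i=\sigma^dG^{-k/2}.$$
By the choice of $\sigma$, this is $|\det B|\prod_it_i=1$. ∎

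*Proof of (3).* Fix $\eta>0$, and take the coordinates and the chart $\Gamma$ from Lemma A.5.

**Step 1: finitely many types.** Consider random pairs $(\Sigma(X),\nabla\Gamma(U)\Theta)$, where $X$ and $U$ are uniform and $\Theta$ is a sign matrix, coupled arbitrarily. These pairs are tight in the space of positive definite $\Sigma$ and invertible $J$.

The default type (standard basis, $t_i=1$, $B=I_k$, $L=0$) has cost at most $Kg(U)^2(1+\operatorname{tr}\Sigma(X))$. This is uniformly integrable over all couplings, by Hölder's inequality. Choose a compact set of pairs outside which the default cost contributes at most $\eta$.

On this compact set, Lemma A.7 and continuity give finitely many types whose minimal cost is at most $c^*+\eta$. Adding the default type, we obtain a finite family such that, for every coupling,
$$\mathbb E\min_\tau c_\tau\le\mathbb Ec^*+2\eta . \tag{5}$$
From now on, constants $K$ may depend on the world, $d$, $V$, $\Gamma$ and this family. Subscripts show any further dependence.

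**Step 2: scales and patches.** Let $H$ and $R$ be large. We shall let $\varepsilon\to0$ first, then $R\to\infty$, then $H\to\infty$. Put $N=\lfloor(H\delta)^{-1/n}\rfloor$, so that
$$N^{-n}\sim H\delta,\qquad N^k\varepsilon\sim H^{-k/n}\delta . \tag{6}$$
Take a grid of cubes of side $\rho=(\varepsilon N^{-k})^{1/2}$; note that $\varepsilon\ll\rho\ll N^{-k}$. Call a grid cube a *patch* if it lies in a core. The patches fill a fraction $1-o(1)$ of $Q^n$.

Let $J(x,w)=\nabla\Gamma(F_N(x,w))\,\Theta(x)$, with $\Theta=I_d$ off the cores. Give each patch the type that minimises the average of $c_\tau(\Sigma(x),J(x,w))$ over the patch times $Q^k$.

Take two independent uniform points of the same set (patch)$\times Q^k$. Their $x$-coordinates, and their images under $F_N$, are $o(1)$ apart. By Fact 3 and uniform integrability, their costs under each type differ by $o(1)$ in $L^1$. So for uniform $(X,W)$,
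$$\mathbb E\big[c_{\tau(X)}(\Sigma(X),J(X,W));\ X\text{ in a patch}\big]\le\mathbb E\min_\tau c_\tau+o(1). \tag{7}$$

**Step 3: the encoder.** Consider a patch of type $\tau$. Tile $\mathbb R^n$ by translates of the parallelepiped with edges $R\varepsilon e_i$, and call those inside the patch *blocks*. Let $\alpha\in[0,1]^n$ be the affine coordinates of a block.

Let $\nu_i$ be an odd integer nearest to $t_iH^{k/n}$, and put $\nu=\prod_i\nu_i$. The values of $(\lfloor\nu_i\alpha_i\rfloor)_i$ divide the block into $\nu$ *laps*. The *pleat* $x\mapsto b$ replaces each $\alpha_i$ by $\operatorname{dist}(\nu_i\alpha_i,2\mathbb Z)$. It maps every lap affinely onto the block. Because the $\nu_i$ are odd, it is continuous across blocks and $KH^{k/n}$-Lipschitz on the whole tiling.

Apply Lemma A.6 so that the regular cells are translates of $\lambda BV/H$. Here $\lambda^k=H^k\prod_it_i/\nu$, so $\lambda\to1$ as $H\to\infty$. Assign a different cell to each lap. Draw $Y$ uniformly from $V$, independently of $x$, and define $(\tilde x,\tilde w)$ as follows.

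- Suppose the lap of $x$ has the regular cell $w_0+\lambda BV/H$. Propose
$$(\tilde x,\tilde w)=\big(b+\varepsilon H^{k/n}LY,\ w_0+\lambda BY/H\big).$$
If $\tilde x$ leaves the block, reject the proposal and use $(b,\ w_0-\lambda BY/H)$.
- If the cell is not regular, take $\tilde x=b$ and $\tilde w$ uniform in the cell.
- If $x$ lies in no block, take $\tilde x=x$ and $\tilde w$ uniform on $Q^k$.

The first rule preserves the uniform law on the block times the cell. To see this, write $\tilde w=w_0+\lambda By/H$. Accepted proposals cover exactly the pairs $(\tilde x,y)$ for which $\tilde x-\varepsilon H^{k/n}Ly$ is in the block. Since $V=-V$, rejected proposals cover exactly the other pairs. Both maps preserve volume.

Consequently $(\tilde x,\tilde w)$ is uniform on $Q^n\times Q^k$ when $x$ is uniform. Set
$$U=F_N(\tilde x,\tilde w),\qquad Z=\Gamma(U).$$
Then $U$ is uniform and $Z$ has law exactly $\gamma$. Apply this randomised encoder to $X'$ and $X''$ with independent seeds.

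**Step 4: exceptional events.** By (4), $|Z'-Z''|\le|U'-U''|\,(g(U')+g(U''))$. By (W1) and Hölder's inequality,
$$(1+|\xi|)^2\big(g(U')+g(U'')\big)^2$$
is bounded in $L^{6/5}$, uniformly in $\varepsilon,R,H$. Lemma A.3(a) and (6) give three bounds on $|U'-U''|/\big(\delta(1+|\xi|)\big)$ for small $\varepsilon$.

1. It is always at most $K_{H,R}$, since $|\tilde x-x|\le KR\varepsilon$.
2. It is at most $K_H$ if $X'$ and $X''$ lie in blocks of one patch, by the Lipschitz bound on the pleat.
3. It is at most $K$ if they lie in one lap, since cells have diameter at most $K/H$.

Let $X^\circ$ be a third draw of the next state, independent of the others given $C$. Let $\mathcal E$ be the event that $X',X'',X^\circ$ lie in one lap, its cell is regular, and both proposals are accepted. The complement of $\mathcal E$ is covered by three cases.

*The three points do not lie in blocks of one patch.* This has probability $o(1)$ as $\varepsilon\to0$, because the points are uniform and $O_P(\varepsilon)$ apart, and $R\varepsilon\ll\rho$. We use bound 1.

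*They do, but their laps differ or a proposal is rejected.* Laps have width at least $R\varepsilon/K_H$, and proposals move $b$ by at most $K_H\varepsilon$. So the upper limit of this probability tends to zero as $R\to\infty$ with $H$ fixed. We use bound 2.

*They share a lap whose cell is not regular.* This has probability tending to zero as $H\to\infty$, uniformly in $\varepsilon$ and $R$. We use bound 3.

By Hölder's inequality, $\delta^{-2}\,\mathbb E[|Z'-Z''|^2;\mathcal E^c]$ vanishes in the iterated limit.

**Step 5: the main term.** On $\mathcal E$, Lemma A.3(b) and (6) give
$$\delta^{-1}(U'-U'')=\Theta\,\big(T_s\xi+L(Y'-Y''),\ B(Y'-Y'')\big)+\text{error}.$$
Here $s$ records the orientation of the lap. The error is at most $1+|\xi|$ times a number that vanishes in the iterated limit. The data $\tau,s,\Theta$ are functions of $X^\circ$.

Let $W^\circ$ be an independent uniform point of $Q^k$, and put $U^\circ=F_N(X^\circ,W^\circ)$ and $J=J(X^\circ,W^\circ)$. Then $U^\circ$ is uniform and $U^\circ-U'\to0$ in probability. By Fact 3 we may linearise $\Gamma$ at $U'$ and then replace $\nabla\Gamma(U')$ by $\nabla\Gamma(U^\circ)$. Uniform integrability, as in Step 4, justifies both operations under the expectation.

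Up to vanishing terms, $\frac1{2\delta^2}\mathbb E|Z'-Z''|^2$ is therefore at most
$$\tfrac12\,\mathbb E\Big[\big|J_1T_s\xi+(J_1L+J_2B)(Y'-Y'')\big|^2;\ X^\circ\text{ in a block}\Big].$$
Given $(C,X^\circ,W^\circ)$, the variables $\xi,Y',Y''$ are independent and centred, and $\xi$ has covariance $2\Sigma_\varepsilon(C)$. By (W2), we may replace $\Sigma_\varepsilon(C)$ by $\Sigma(X^\circ)$ at a cost $o(1)$. The expression is then at most the left side of (7). By (5), it is at most $\mathbb Ec^*+2\eta+o(1)$.

Finally, Lemma A.4 gives
$$c^*(\Sigma(X^\circ),J)=2\pi d\,G^{k/d}\,e^{(|\Gamma(U^\circ)|^2-2S(X^\circ))/d}.$$
By Lemma A.3(c), we can apply Lemma A.5 to $(X^\circ,U^\circ)$. Lemma A.2 now yields
$$\limsup_{\varepsilon\to0}\frac{dD_d}{\delta^2}\le2\pi d\,G^{k/d}(\Omega+\eta)+2\eta .$$
Letting $\eta\to0$ proves (3), and with it Theorem 1. ∎

### A.5 The price of excess width

> **Lemma A.8 (Weak-type inequality).** Let $\pi$ be a finite measure on $\mathbb R^d$. Put
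> $$q^*(z)=\sup_B\int_B\varphi_{\sigma^2}(z-m)\,\pi(dm),$$
> where the supremum is over open balls of radius $\sigma\sqrt{d/2}$. With $a=\sqrt{2/d}$, for every $u>0$,
> $$|\{q^*>u\}|\le a\,\pi(\mathbb R^d)/u .$$

*Proof.* By scaling, take $\sigma=1$. Balls with rational centres suffice. By monotone convergence we may assume that $\pi$ has compact support, and replace $q^*$ by $\bar q=\max_jq_j$, where the $q_j$ come from finitely many balls of positive mass. Put
$$b(z)=\int\big(d-|z-m|^2\big)_+\,\varphi_1(z-m)\,\pi(dm).$$
Then $\int b=\pi(\mathbb R^d)\,\mathbb E(d-\chi^2_d)_+\le\pi(\mathbb R^d)\sqrt{d/2}$.

The Laplacian of each $q_j$ is at least $-b$. A maximum of subsolutions is a subsolution, so the same holds for $\bar q$ in the sense of distributions.

Let $\mathbb E_j$ denote the posterior mean over $m$ in the $j$th ball, given $z$. Then $\nabla\ln q_j=\mathbb E_jm-z$. The total posterior variance is at most the squared radius $d/2$. Hence
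$$|\nabla\ln q_j|^2\ \ge\ \mathbb E_j|z-m|^2-\frac d2\ \ge\ \frac d2-\frac b{q_j}.$$
The outer inequality also holds for $\bar q$ almost everywhere.

Test the Laplacian inequality against $(1-u/\bar q)_+$, which is nonnegative, Lipschitz and compactly supported. This gives
$$u\int_{\bar q>u}|\nabla\ln\bar q|^2\le\int_{\bar q>u}\Big(1-\frac u{\bar q}\Big)b .$$
Inserting the gradient bound yields $\frac{ud}2\,|\{\bar q>u\}|\le\int b$, as required. ∎

*Proof of Theorem 3.* Choose a sequence $\varepsilon\to0$ and models whose gaps converge to $\Delta_*=\liminf\Delta_d$. We may assume $\Delta_*\le\frac12\ln d$. Write $m=P(Z,A)$, a function of $C$. Since $D\to0$, the law $\pi$ of $m$ converges weakly to $\gamma$.

**Step 1: predictions of one state cluster.** Let $\mu=\mathbb E[m\mid X']$ and $v=\mathbb E|m-\mu|^2$. Draw two contexts $C_1,C_2$ independently given $X'$. The average of their predictions has mean squared error $dD-v/2$. Inequality (1) holds for any context and any predictor based on it. Applied to $(C_1,C_2)$, it gives
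$$-\frac d2\ln\Big(D-\frac v{2d}\Big)\le I(X';C_1,C_2)=2I-I(C_1;C_2).$$
Since $-\ln(1-t)\ge t$, we obtain
$$\frac v{4D}\le\Delta_*+I-I(C_1;C_2)+o(1). \tag{8}$$

Draw $X''$ afresh from $p(\cdot\mid C_2)$. Then $I(C_1;C_2)\ge I(C_1;X'')=-h(X''\mid C_1)$. With $\hat x_j=\mathbb E[X'\mid C_j]$,
$$X''-\hat x_1=(X''-\hat x_2)-(X'-\hat x_2)+(X'-\hat x_1).$$
Fix $\eta>0$ and let $M=\varepsilon^2(\Sigma_\varepsilon(C_1)+\eta I_n)$. By (W2), $\Sigma_\varepsilon(C_1)-\Sigma_\varepsilon(C_2)\to0$ in probability. Together with (W1), this shows that each of the three terms $y$ satisfies $\mathbb E\,y^\top M^{-1}y\le n+o(1)$. Their sum satisfies the same bound with $9n$.

Bound $h(X''\mid C_1)$ by the cross-entropy against $\mathcal N(\hat x_1,9M)$. This gives
$$h(X''\mid C_1)\le\tfrac n2\ln(2\pi e\varepsilon^2)+n\ln3+\tfrac12\mathbb E\ln\det\big(\Sigma(X')+\eta I_n\big)+o(1).$$
Let $\eta\to0$ and use (2). We find $\limsup\,[I-I(C_1;C_2)]\le n\ln3$.

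By (8) and Markov's inequality, the event $\mathcal E=\{|m-\mu|^2<dD/2\}$ satisfies
$$\limsup\mathbb P(\mathcal E^c)\le\frac{8(\Delta_*+n\ln3)}d\le\frac{4\ln d+9n}d . \tag{9}$$

**Step 2: localisation.** Define $q^*$ from $\pi$ with $\sigma^2=D$. We claim that
$$\limsup\int\sqrt{q^*\gamma}\le2\sqrt a . \tag{10}$$
Let $Q$ be a small cube in $\mathbb R^d$, and let $Q^+$ be a slightly larger concentric cube. The part of $\pi$ outside $Q^+$ contributes $o(1)$ to $\int_Qq^*$, since $D\to0$. For the part inside, Lemma A.8 bounds $\int_Q\sqrt{q^*}$ by
$$\int_0^\infty\min\big(|Q|,\ a\pi(Q^+)/t^2\big)\,dt=2\sqrt{a\,\pi(Q^+)\,|Q|}.$$
Hence
$$\limsup\int_Q\sqrt{q^*\gamma}\le2\big(a\,\gamma(Q^+)\,|Q|\sup\nolimits_Q\gamma\big)^{1/2}.$$
Sum this over a partition of a large cube, shrink each $Q^+$ to $Q$, and refine the partition. The sum tends to at most $2\sqrt a$. Since $\int q^*\le1$, Cauchy–Schwarz bounds the integral outside the large cube by the square root of the Gaussian mass there. This proves (10).

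**Step 3: conclusion.** Let
$$\Lambda=\frac{\varphi_D(Z'-m)}{\gamma(Z')\,p(X'\mid C)} .$$
By Fact 1, $\mathbb E\Lambda\le1$ and the gap equals $-\mathbb E\ln\Lambda$.

The law of $C$ given $X'=x$ is $p(x\mid c)\,\mathbb P(dc)$. Both $Z'$ and $\mu$ are functions of $X'$. Therefore
$$\mathbb E[\Lambda\mathbf 1_{\mathcal E}\mid X']\le q^*(Z')/\gamma(Z').$$
Conditional Jensen and (10) give $\mathbb E[\sqrt\Lambda\,\mathbf 1_{\mathcal E}]\le2\sqrt a+o(1)$.

Put $\theta=\mathbb P(\mathcal E)$, and apply Jensen's inequality on $\mathcal E$ and $\mathcal E^c$ separately:
$$\mathbb E\ln\Lambda\ \le\ 2\theta\ln\frac{2\sqrt a+o(1)}\theta+(1-\theta)\ln\frac1{1-\theta}\ \le\ -\frac\theta2\ln d+\ln(4\sqrt2)+\frac3e+o(1).$$
Now use (9) and $(\ln d)^2/d\le4/e^2$. This gives
$$\Delta_*\ \ge\ \frac12\ln d-\frac{9n}{2d}\ln d-\frac8{e^2}-\ln(4\sqrt2)-\frac3e\ \ge\ \Big(\frac12-\frac{5n}d\Big)\ln d-4 .\qquad∎$$
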